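# Existence and causality of the effective action for stationary stochastic neuronal dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-consistent theories of noisy neuronal dynamics rest on the Martin-Siggia-Rose-de Dominicis-Janssen (MSRDJ) effective action. They assume that this functional exists in the stationary state and that its vertex functions are causal. We determine when this is true for Langevin equations with a linear leak, a bounded smooth nonlinearity, and additive white noise. The answer is given by the zeros of the determinant of the Laplace-transformed response matrix. The effective action exists near the stationary state, with a convergent vertex expansion, if and only if no zero lies on the imaginary axis. It is then causal if and only if no zero lies in the right half-plane. Both conditions hold under detailed balance, for contracting drifts, for strong noise, and for weak noise around a stable fixed point with dense basin. In contrast, for a generic smooth drift whose stationary state robustly concentrates on a stable limit cycle, the number of right half-plane zeros diverges as the noise vanishes. Such zeros also occur at weak noise in two explicit two-neuron circuits, and they survive weak coupling of arbitrarily many units. They make the exact memory kernel grow exponentially, although the response decays exponentially. They also force a divergence in the functional renormalization group flow for every regulator that acts as an additional leak. The Onsager-Machlup effective action exists in all these cases.

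## I. INTRODUCTION

Neuronal circuits are noisy and nonlinear, and their connections keep them away from thermodynamic equilibrium. Their trial-averaged activity therefore does not obey the deterministic equation of motion. Statistical field theory offers a replacement. One writes the dynamics as an MSRDJ path integral [2], passes to the effective action by a Legendre transform, and reads off a closed equation for the mean [1,3].

Stapmanns et al. [1] develop this program for stochastic rate equations. They obtain an integro-differential equation for the mean and a linear system with a causal memory kernel that reproduces response and power spectrum. They compute the kernels by the functional renormalization group (fRG) [4], working in the frequency domain around a stationary state. They propose to apply these tools to networks, in particular to multistable and oscillating ones. They also point out an open question: is the MSRDJ effective action well defined? The Onsager-Machlup (OM) effective action is the Legendre transform of a convex functional [1,5]. For the response field there is no such convexity, and the transform can be degenerate [6].

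Is this only a matter of rigor? There are reasons to think so. Vertex functions are causal diagram by diagram [7]. Canet, Chaté and Delamotte [8] show by induction along the fRG flow that connected functions are causal, and they state that the same can be derived for the vertex functions. Santra and Krüger [9] construct causal memory kernels order by order for systems driven out of an equilibrium state. Vertex functions, however, contain the *inverse* of the response function, and the bounded inverse of a causal filter need not be causal.

In control theory such filters are called non-minimum phase, and they typically arise when input and output are separated [10]. Here each coordinate is both driven and observed. The response of a stable linear system then has no zeros at all, so any failure must come from fluctuations. Related phenomena are known for interacting fermions, where zeros of the Green's function change winding numbers [11] and the Luttinger-Ward functional has singularities and several branches [12]. A singularity at a finite scale has also been found numerically in a truncated flow for a reaction-diffusion system [13]. That singularity is a corner in the effective potential, whereas the one found here is a pole of the exact self-energy.

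The aim of this paper is to answer the question of [1] for stationary states of rate equations with bounded smooth nonlinearity and additive white noise. We prove a necessary and sufficient condition for existence and for causality. We then show that it fails at weak noise for generic oscillators and for circuits of only two neurons, and that this failure is a topological obstruction to the fRG flow.

## II. RESULTS

### A. Outline of the paper

Section II B defines the model and an integer $n$, the index of its stationary state. Section II C constructs the effective action on the infinite time axis and shows that $n$ decides its causality. Section II D lists systems with $n=0$. Section II E contains the main result, the difference between fixed points and limit cycles at weak noise. Section II F gives two explicit circuits with $n>0$. Section II G draws the consequences for the fRG, and Section II H treats extended systems. All proofs are in the Appendix.

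### B. Stochastic rate equations and their linear response

We consider

$$dx=[f(x)+h(t)]\,dt+\sqrt D\,dB,\qquad f(x)=-\Lambda x+g(x),\qquad x\in\mathbb R^N. \tag{1}$$

Here $B$ is a standard Brownian motion, $D>0$, and $h$ is an external input. Throughout, $\Lambda+\Lambda^{T}$ is positive definite, and $g$ is smooth and bounded together with each of its derivatives. An example is the rate network

$$f(x)=-x+J\tanh x+\text{const}. \tag{2}$$

For $h=0$ there is a unique stationary law $\rho$. We write $\langle\cdot\rangle$ for averages over the stationary process and $\bar x=\langle x\rangle$.

Let $\Phi$ solve $\partial_t\Phi(t,t')=f'(x(t))\Phi(t,t')$ with $\Phi(t',t')=1$. The linear response of the mean is the convolution $\delta x=\chi*h$, where

$$\chi(t)=\langle\Phi(t,0)\rangle\quad(t\ge0),\qquad \hat\chi(s)=\int_0^\infty e^{-st}\chi(t)\,dt. \tag{3}$$

Removing the bare leak gives

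$$F(s):=(s+\Lambda)\hat\chi(s)=1+\hat\beta(s),\qquad \beta(t)=\langle g'(x(t))\Phi(t,0)\rangle. \tag{4}$$

Both $\chi$ and $\beta$ decay exponentially (Appendix A). Hence $F$ is analytic in a half-plane $\operatorname{Re}s>-c$ with $c>0$, and it tends to $1$ at infinity. In particular, $\det\hat\chi$ has finitely many zeros with $\operatorname{Re}s\ge0$.

**Definition.** The *index* $n$ of the stationary state is the number of zeros of $\det\hat\chi$ in $\operatorname{Re}s>0$, counted with multiplicity. The state is *singular* if there is a zero on the imaginary axis, and *regular* otherwise.

A zero $s_0$ means that some input $h(t)=\operatorname{Re}(ue^{s_0t})$ leaves the mean of every coordinate unchanged to first order. Nonreal zeros come in conjugate pairs, so $\det\hat\chi(0)<0$ implies that $n$ is odd. A positive index thus generalizes the negative static response known from nonequilibrium systems [14].

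The exact memory kernel $\Sigma$ is defined by

$$\dot\chi(t)=\langle f'\rangle\chi(t)+\int_0^t\Sigma(t-t')\chi(t')\,dt'. \tag{5}$$

It is the kernel of the linearized equation of motion $\partial_t\delta x=\langle f'\rangle\delta x+\Sigma*\delta x+h$.

### C. The effective action on the infinite time axis

As in [1], the source of the response field is $\tilde j=-h$. For smooth, compactly supported sources we define

$$W[j,\tilde j]=\ln\Big\langle\exp\int_{\mathbb R}j\cdot(x-\bar x)\,dt\Big\rangle_{h=-\tilde j}, \tag{6}$$

where the process is stationary before the input begins. The bare action contains $\tilde x^{T}\partial_tx$. The natural space for the fields $(\delta x,\tilde x)$ is therefore $H^1(\mathbb R)\times L^2(\mathbb R)$, and the sources lie in its dual $X=H^{-1}(\mathbb R)\times L^2(\mathbb R)$.

We say that the effective action *exists* if the gradient $W':(j,\tilde j)\mapsto(\delta x,\tilde x)$ has a differentiable local inverse at the origin. In that case

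$$\Gamma[\delta x,\tilde x]=j^{T}\delta x+\tilde j^{T}\tilde x-W[j,\tilde j]. \tag{7}$$

We call $\Gamma$ *causal* if, for all small fields and all $t_0$,

$$\tilde x=0\text{ on }(t_0,\infty)\quad\Longrightarrow\quad \delta\Gamma/\delta x=0\text{ on }(t_0,\infty). \tag{8}$$

This is the usual requirement that the latest time in every vertex function belongs to a response field [8]. The OM effective action is $\Gamma_{\rm OM}[\delta x]=\sup_j\,(j^{T}\delta x-W[j,0])$.

**Theorem 1.** *For every system (1):*

*(a) $W$ extends to a real analytic functional on $X$, and $\Gamma_{\rm OM}$ is analytic near the origin of $H^1$.*

*(b) $\Gamma$ exists if and only if the state is regular. It is then analytic, so its vertex expansion converges for small fields, and*

$$\Gamma^{(2)}_{\tilde xx}(\omega)=-\hat\chi(i\omega)^{-1}. \tag{9}$$

*(c) For a regular state, $\Gamma$ is causal if and only if $n=0$.*

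*(d) Equation (5) has a unique continuous solution. For some $c>0$,*

$$\Sigma(t)=-\sum_{\operatorname{Re}s_k\ge0}\operatorname*{Res}_{s=s_k}\ e^{st}\hat\chi(s)^{-1}+O(e^{-ct}), \tag{10}$$

*where $s_k$ are the zeros of $\det\hat\chi$. So $\Sigma$ decays exponentially if and only if the state is regular with $n=0$. If $n>0$, then $\limsup_{t\to\infty}t^{-1}\ln\|\Sigma(t)\|=\max_k\operatorname{Re}s_k>0$.*

Since $W[0,\tilde j]=0$, the equation of state $-h=\frac{\delta\Gamma}{\delta\tilde x}[\delta x,0]$ is the exact nonlinear equation of motion for the mean under small inputs. For a regular state with $n=0$ it is a convergent causal Volterra series.

For $n>0$ the retarded kernel $\Sigma$ still exists, but it has no Fourier transform. The frequency-domain vertex (9) then either has a real pole or depends on the future.

### D. States with a causal effective action

**Theorem 2.** *The state is regular with $n=0$ in each of the following cases:*

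*(a) $f$ is a gradient, so that detailed balance holds. This includes every scalar equation (1).*

*(b) $f'(x)+f'(x)^{T}\le-c$ for all $x$ and some $c>0$. This includes the networks (2) with operator norm $\|J\|<1$.*

*(c) $f$ is fixed and $D$ is sufficiently large.*

Part (a) rests on the classical positivity of equilibrium spectral functions. Together with Theorem 1, it justifies the causal description of [1] for a single unit with bounded nonlinearity.

### E. Weak noise: fixed points and limit cycles

Let $\mathcal F$ be the space of drifts (1) with $\Lambda=1$, with the topology of uniform convergence of $g$ and of each derivative. It is a Baire space. A fixed point or limit cycle is called *stable* if it is linearly stable. The condition of a dense basin, used below, allows for additional saddles and repellers.

**Theorem 3.**

*(a) If $f\in\mathcal F$ has a stable fixed point with dense basin, the state is regular with $n=0$ for all sufficiently small $D$.*

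*(b) Let $N\ge2$. There is an open set $\mathcal O\subset\mathcal F$ that contains every drift having a stable limit cycle with dense basin, with the following property. For every $p$ there is an open and dense subset of $\mathcal O$ on which $n\ge p$ for all sufficiently small $D$. The threshold for $D$ depends on the drift.*

*Consequently, on a residual subset of $\mathcal O$, $n\to\infty$ as $D\to0$, and $\Gamma$ fails to exist along a sequence $D_m\to0$.*

The set $\mathcal O$ consists of the drifts whose stationary law concentrates exponentially on a stable cycle, and continues to do so under $C^1$-small perturbations.

The mechanism is as follows. Without noise, a cycle of angular frequency $\Omega$ gives $\hat\chi$ a pole at each harmonic $ik\Omega$. Its residue is $v_kZ_k^*$, formed from the Fourier coefficients of the velocity and of the phase response curve. A pole with a small residue has a zero next to it. The phase of $Z_k^*v_k$ decides on which side of the imaginary axis this zero lies, and stability of the cycle does not constrain that phase. A similar harmonic-by-harmonic analysis governs asynchronous states of coupled oscillators [15].

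### F. Two circuits of two neurons

Theorem 3 perturbs within all smooth drifts, and the zeros it produces may be close to the axis. The next result stays within the networks (2). Its first part shows that the growth rate in (10) can be arbitrarily large compared to the leak.

**Theorem 4.**

*(a) Consider mutual inhibition,*

$$f(x)=\big(-x_1-q\phi(x_2),\ -x_2-q\phi(x_1)\big),\qquad\phi=1+\tanh.$$

*For each sufficiently large $q$ and all sufficiently small $D$, $\det\hat\chi$ has a positive real zero. Its limit as $D\to0$ equals $q/2-1+o(1)$ as $q\to\infty$.*

*(b) Fix $\Omega_0>0$ and consider*

$$f(x)=-x+J\tanh x,\qquad J=\begin{pmatrix}1+\mu&-\Omega_0\\ \Omega_0&1+\mu\end{pmatrix},$$

*which has a Hopf bifurcation at $\mu=0$. For each $\mu<0$ and all sufficiently small $D$, the state is regular with $n=0$. For each sufficiently small $\mu>0$ and all sufficiently small $D$, $n\ge2$. As $D\to0$, two zeros converge to $s_*$ and $\bar s_*$, where*

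$$s_*=3i\Omega+\frac{\mu^2}{8}(1+\Omega_0^2)\Big(1+\frac{i}{\Omega_0}\Big)+o(\mu^2) \tag{11}$$

*and $\Omega$ is the angular frequency of the cycle.*

In (b), $\|J\|^2=(1+\mu)^2+\Omega_0^2$ can be arbitrarily close to one. The constant in the condition $\|J\|<1$ of Theorem 2 is therefore sharp.

Part (a) has a simple explanation. The circuit spends half of its time near each of two stable states, with Jacobians $A_\pm$. At weak noise $\hat\chi$ tends to

$$\tfrac12(s-A_+)^{-1}+\tfrac12(s-A_-)^{-1}=(s-A_+)^{-1}\Big(s-\frac{A_++A_-}{2}\Big)(s-A_-)^{-1}. \tag{12}$$

The average of two stable matrices can be unstable, and its unstable eigenvalues are zeros of the determinant of (12).

### G. Functional renormalization group

The fRG deforms a system with suppressed fluctuations continuously into the system of interest. We let the flow parameter $\lambda$ run from $1$ to $0$. The regulator of [1] is an additional leak. We allow any continuous family of matrices $R_\lambda$ and constant inputs $h_\lambda$:

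$$f_\lambda(x)=f(x)-R_\lambda x+h_\lambda,\qquad R_\lambda+R_\lambda^{T}\ge0, \tag{13}$$

with $R_0=0$, $h_0=0$ and $R_1+R_1^{T}\ge2\|g'\|_\infty$. On a lattice this includes momentum-dependent regulators. The systems (13) mix exponentially, at a rate that is uniform in $\lambda$ (Appendix A). The flow therefore passes through no critical point.

**Theorem 5.** *Suppose that the stationary state of (1) has $n>0$.*

*(a) For every family (13) there is $\lambda_c\in(0,1)$ at which the effective action does not exist. The exact running vertex (9) has a pole there at a real frequency.*

*(b) Let any scheme, exact or truncated and with any regulator, produce a running inverse response $K_\lambda(\omega)$. Assume that $K_\lambda(\omega)$ is continuous and invertible on $[0,1]\times\mathbb R$, and that $K_\lambda(\omega)/i\omega$ tends to a positive scalar $z_\lambda$ as $|\omega|\to\infty$, uniformly in $\lambda$. Assume also that $K_1(\omega)=i\omega-A$ with a stable matrix $A$. Then $K_0(\omega)\hat\chi(i\omega)$ has a real eigenvalue $\le0$ at some frequency.*

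An exact result would give $K_0\hat\chi=1$. By (b), a flow that stays finite in this sense is instead qualitatively wrong for some sinusoidal or constant input: the true response vanishes or is opposite to the predicted one. The proof uses the initial condition only through its vanishing winding number.

### H. Extended systems

The obstruction is not an effect of small system size. Couple $M$ copies of a unit $f\in\mathcal F$:

$$dx^i=\Big[f(x^i)+\sum_jJ_{ij}\phi(x^j)\Big]dt+\sqrt D\,dB^i. \tag{14}$$

Here $\phi:\mathbb R^N\to\mathbb R^N$ is either the identity, or smooth and bounded together with each derivative. All absolute row and column sums of $J$ are at most $\kappa$.

**Theorem 6.** *Let the single unit have index $n_1>0$ at noise $D$. For every $\epsilon>0$ there is $\kappa_0>0$, independent of $M$, such that for $\kappa\le\kappa_0$ the system (14) has at least $Mn_1$ zeros in the right half-plane, each within $\epsilon$ of a zero of the single unit. If $J$ is translation invariant on a periodic lattice, every wave vector carries at least $n_1$ of them.*

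## III. DISCUSSION

This article gives three main results for Langevin equations with bounded smooth nonlinearity and additive white noise.

First, existence and causality of the stationary MSRDJ effective action, with all its vertex functions, are decided by the linear response alone. The OM effective action has no corresponding singularity. The link between the two actions derived in [1] thus presupposes a regular state.

Second, a positive index is a common nonequilibrium phenomenon. Detailed balance excludes it, but it is generic for oscillators at weak noise and it occurs in a standard winner-take-all circuit. As an integer, the index distinguishes regimes sharply even in a finite ergodic system. In Theorem 4(b) it separates the two sides of a Hopf bifurcation at weak noise.

Third, a positive index obstructs the fRG flow. This is compatible with the causality of connected functions proved in [8]. An induction along the flow extends that property to stationary vertex functions only as long as they stay finite, and by Theorem 5 they need not.

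The results have limits. The Legendre transform is local, around the stationary state. For a given state with $n>0$ we do not decide whether $\Gamma$ is acausal or fails to exist. Theorem 5 does not locate the offending frequency, so it does not exclude accurate low-frequency results from truncated flows. Strongly coupled lattices, multiplicative noise and spiking noise are not treated.

For applications, the index can be read off as the winding number of $\det F(i\omega)$ in a regular state, using a measured or simulated response. If it vanishes, Theorem 1 provides the causal equation of motion. Otherwise one can still work with $W$ or $\Gamma_{\rm OM}$, which remain analytic.

## IV. APPENDIX

### A. Basic estimates

Let $P_t$ be the transition semigroup for $h=0$, let $L$ bound $\|f'\|_\infty$, and write $\Phi(t)=\Phi(t,0)$. The constants $C,c>0$ may change from line to line. For vector-valued $\varphi$, $\nabla\varphi$ is the Jacobian matrix, so that $\nabla P_t\varphi(y)=\mathbb E_y[\nabla\varphi(x(t))\Phi(t)]$.

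*Mixing.* We use a theorem of Eberle [16, Corollaries 2 and 3, Lemma 1]. If $f$ is Lipschitz and $(x-y)\cdot(f(x)-f(y))\le-c|x-y|^2$ for large $|x-y|$, then there is a unique stationary law, and

$$\|\nabla P_t\varphi\|_\infty\le Ce^{-ct}\|\nabla\varphi\|_\infty. \tag{15}$$

For (1), the constants depend only on upper bounds for $\|g\|_\infty/\sqrt D$ and $\|g'\|_\infty$ and on a lower bound for $\Lambda+\Lambda^{T}$.

The functions $\chi,\dot\chi,\beta$ are the $\rho$-averages of $\nabla P_t\varphi$ for $\varphi=x,f,g$. They therefore decay exponentially. By stationarity, $\dot\chi(t)=\langle f'(x(0))\Phi(0,-t)\rangle$. Differentiating gives $\ddot\chi(t)=\int(\nabla P_tf)f'\,d\rho$, which also decays exponentially.

Let $\varphi$ be smooth with bounded derivatives. Itô's formula for $u\mapsto P_{t-u}\varphi(x(u))$, together with (15), gives

$$\varphi(x(t))-\langle\varphi\rangle=\sqrt D\int_{-\infty}^t\nabla P_{t-u}\varphi(x(u))\,dB(u). \tag{16}$$

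*Continuity of the index.* Let $\Lambda$, $D$ and $g$ vary continuously, the last in the $C^1$ norm. Second moments stay locally bounded, so by tightness and uniqueness $\rho$ varies weakly continuously. Hence $\beta(t)$ is continuous in the parameters for each $t$, and by (15) also in $L^1(dt)$. Thus $F$ varies continuously, uniformly on $\operatorname{Re}s\ge0$. By Rouché's theorem, $n$ is lower semicontinuous, and it is locally constant at regular states.

*Small noise.* Let $x_{\rm det}$ be the noiseless solution with the same initial point. Gronwall's inequality and the Gaussian tail of $\sup|B|$ give

$$\mathbb P\Big(\sup_{t\le T}|x(t)-x_{\rm det}(t)|>\delta\Big)\le Ce^{-c/D}, \tag{17}$$

with constants depending only on $T,\delta,L,N$.

*Change of measure.* We use the coupling of [17]. Let $x(t)$ start at $y'$. The process $x(t)+(1-t/t_0)_+(y-y')$ starts at $y$ and equals $x(t)$ for $t\ge t_0$. It solves (1) with an extra adapted drift on $[0,t_0]$ of size at most $(L+1/t_0)|y-y'|$.

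By Girsanov's theorem there is a density $\mathcal E$ with $P_t\varphi(y)=\mathbb E_{y'}[\mathcal E\varphi(x(t))]$ for $t\ge t_0$. Both $\mathbb E\mathcal E^2$ and $\mathbb E\mathcal E^{-1}$ are at most $\exp[t_0(L+1/t_0)^2|y-y'|^2/D]$. The Cauchy-Schwarz inequality yields

$$P_t(y,E)\ge e^{-(1+L)^2|y-y'|^2/D}\,P_t(y',E)^2\qquad(t\ge1), \tag{18}$$

$$\|\nabla P_t\varphi\|_\infty\le\sqrt{t_0}\,(L+1/t_0)\,\|\varphi\|_\infty/\sqrt D\qquad(t\ge t_0). \tag{19}$$

### B. Construction of the effective action: proof of Theorem 1

*Analyticity of $W$.* Write $\mathbf j=(j,\tilde j)$. By Girsanov's theorem,

$$e^{W[\mathbf j]}=e^{-\|\tilde j\|_2^2/2D}\langle e^{\ell(\mathbf j)}\rangle,\qquad \ell(\mathbf j)=\int j\cdot(x-\bar x)\,dt-D^{-1/2}\int\tilde j\cdot dB. \tag{20}$$

Put $a(t)=\int_t^\infty e^{t-u}j(u)\,du$. Then $j=a-\dot a$ and $\|a\|_2=\|j\|_{H^{-1}}$. Integration by parts gives

$$\int j\cdot(x-\bar x)\,dt=\int a\cdot\varphi(x)\,dt+\sqrt D\int a\cdot dB,\qquad\varphi(x)=x-\bar x+f(x).$$

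The function $\varphi$ is Lipschitz and has mean zero. By (16), $\ell(\mathbf j)=\int\theta\cdot dB$ with an adapted integrand. By (15) and Young's inequality, $\int|\theta|^2dt\le C\|\mathbf j\|_X^2$ almost surely.

Thus $\ell$ extends linearly to $X$, with $\langle e^{\ell(\mathbf j)}\rangle\le e^{C\|\mathbf j\|^2}$ and $\langle|\ell(\mathbf j)|^m\rangle\le(C\sqrt m\,\|\mathbf j\|)^m$. The power series of $\langle e^{\ell}\rangle$ therefore converges on all of $X$. Its sum is positive, so $W$ is real analytic.

*The Hessian.* We have $W[0,\tilde j]=0$ and $W'(0)=0$. Equation (16) with $\varphi=x$ and the Itô isometry give

$$W''(0)(j,\tilde j)=(\Delta j-\chi\tilde j,\ -\chi^{T}j). \tag{21}$$

Here $\Delta$ is the covariance operator of $x$, and $\chi=(\partial_t+\Lambda)^{-1}F$ maps $L^2$ to $H^1$.

*The OM action.* Let $\psi_\omega=\int_0^\infty e^{-i\omega t}P_t(x-\bar x)\,dt$. By (16), the power spectrum is

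$$\Delta(\omega)=D\int\nabla\psi_\omega(\nabla\psi_\omega)^*\,d\rho.$$

Suppose that $u^*\Delta(\omega)u=0$. Since $\rho$ has full support, $u^*\psi_\omega$ is constant, and since its mean is zero, it vanishes. Applying $i\omega$ minus the generator gives $u^*(x-\bar x)\equiv0$, so $u=0$. Hence the continuous matrix $\Delta(\omega)$ is positive definite.

Jensen's inequality gives $\Delta\ge D\hat\chi\hat\chi^*\ge c/\omega^2$ for large $|\omega|$. So $\Delta:H^{-1}\to H^1$ is invertible, and the analytic inverse function theorem yields an analytic local Legendre transform of $W[\cdot,0]$. By convexity it equals $\Gamma_{\rm OM}$. This proves (a).

*Existence.* If the state is regular, $F(i\omega)^{-1}$ is bounded. Then $\chi$ is invertible, and so is the triangular operator (21):

$$j=-(\chi^{T})^{-1}\tilde x,\qquad\tilde j=\chi^{-1}(\Delta j-\delta x). \tag{22}$$

The analytic inverse function theorem gives $\Gamma$, and (22) gives (9).

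If instead $\hat\chi(i\omega_0)u=0$ with $u\neq0$, take normalized wave packets $\tilde j$ with carrier $\operatorname{Re}(ue^{i\omega_0t})$ and growing width. For $\omega_0=0$ we choose $u$ real. Then $W''(0)(0,\tilde j)\to0$, so no differentiable inverse exists. This proves (b).

*Causality.* Call a function or distribution *early* if it vanishes on $(t_0,\infty)$. If $j$ is early, so is $a$, and $\ell(j,0)$ depends only on the process up to time $t_0$. The part of the Girsanov factor in (20) after $t_0$ has conditional mean one. Thus $W$ does not depend on $\tilde j$ after $t_0$, and $\delta W/\delta\tilde j$ is early.

By the Paley-Wiener theorem, a bounded Fourier multiplier is causal exactly when its symbol extends to a bounded analytic function on $\operatorname{Re}s>0$. For $F^{-1}$ this happens exactly when $n=0$. The operator $\partial_t+\Lambda$ and its inverse are causal. Hence $(\chi^{T})^{-1}$ preserves early functions if and only if $n=0$.

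If $\Gamma$ is causal, then linearizing (8) and using $\delta\Gamma/\delta x=j$ and (22) gives $n=0$. Conversely, let $n=0$ and let $\tilde x$ be early. For small fields, the sources are the limit of the contraction

$$\mathbf j\mapsto\mathbf j+W''(0)^{-1}\big[(\delta x,\tilde x)-W'(\mathbf j)\big],$$

started at zero. Each step adds $-(\chi^{T})^{-1}(\tilde x-\delta W/\delta\tilde j)$ to $j$. So $j$ stays early, and its limit is early. This proves (c).

*The memory kernel.* Differentiating (5) gives the equivalent Volterra equation

$$\Sigma+\Sigma*\dot\chi=\Sigma_0,\qquad\Sigma_0:=\ddot\chi-\langle f'\rangle\dot\chi.$$

It has a unique continuous solution, which grows at most exponentially. For large $\operatorname{Re}s$,

$$\hat\Sigma=s-\langle f'\rangle-\hat\chi^{-1}=\hat\Sigma_0\,(s\hat\chi)^{-1}.$$

Since $\ddot\chi$ decays exponentially, $s\hat\chi=1+O(1/|s|)$ on a half-plane $\operatorname{Re}s\ge-c$. So $\hat\Sigma-\hat\Sigma_0=\hat\Sigma_0\,O(1/|s|)$ vanishes at infinity there, and it is integrable on vertical lines that avoid its poles.

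Decrease $c$ until there is no zero with $-c\le\operatorname{Re}s<0$. Shifting the inversion contour for $\Sigma-\Sigma_0$ to $\operatorname{Re}s=-c$ gives (10). Each zero of $\det\hat\chi$ is a pole of $\hat\chi^{-1}$, so it contributes $e^{s_kt}$ times a nonzero polynomial. Terms with distinct exponents cannot cancel. This proves (d). ∎

### C. Absence of zeros: proof of Theorem 2

Let $u\in\mathbb C^N\setminus\{0\}$ and $\operatorname{Re}s\ge0$.

(a) The generator is self-adjoint on $L^2(\rho)$, with Dirichlet form $\frac D2\int|\nabla\psi|^2d\rho$. For $\psi=u\cdot x$, the spectral theorem gives

$$u^*\chi(t)u=\int\nabla\psi\cdot\nabla P_t\bar\psi\,d\rho=\int_{(0,\infty)}e^{-rt}\,\nu(dr),$$

where $\nu$ is a positive measure of mass $|u|^2$. Hence $\operatorname{Re}u^*\hat\chi(s)u=\int\operatorname{Re}(s+r)^{-1}\nu(dr)>0$.

(b) The process $\xi(t)=\int_{-\infty}^te^{-s(t-t')}\Phi(t,t')u\,dt'$ is bounded and stationary. It solves $\dot\xi=(f'-s)\xi+u$ and has mean $\hat\chi(s)u$. Since $\langle|\xi|^2\rangle$ is constant in time,

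$$\operatorname{Re}u^*\hat\chi(s)u=\operatorname{Re}\langle\xi^*(s-f')\xi\rangle\ge\tfrac c2\langle|\xi|^2\rangle>0.$$

(c) The bound (15) is uniform for $D\ge1$. By (19), $\beta(t)\to0$ for each $t>0$ as $D\to\infty$. So eventually $\int\|\beta\|\,dt<1$, and $F(s)$ is invertible. ∎

### D. The weak-noise limit: proof of Theorem 3(a)

From now on $\Lambda=1$. In this subsection $D$ is small and constants do not depend on $D$.

Let $\mathcal A$ be a finite union of stable fixed points and stable cycles. It has a unique continuation under $C^1$-small changes of the drift. We call $\mathcal A$ *dominant* if every neighborhood $U$ satisfies $\rho(U^c)\le Ce^{-c/D}$, with constants depending on $U$. The first lemma is of Freidlin-Wentzell type [18].

**Lemma 1.** *If the basin of $\mathcal A$ is dense for $f_0$, then the continuation of $\mathcal A$ is dominant for every $f$ that is $C^1$-close to $f_0$.*

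*Proof.* Choose a bounded open neighborhood $U$ of $\mathcal A$ whose closure lies in the basin. Choose $\tau\ge1$ such that the time-$\tau$ flow maps $\bar U$ into $U$. Both properties persist for nearby $f$, with a uniform distance to $U^c$. By (17) there is $c_0>0$, uniform in $f$, with $P_\tau(y,U^c)\le Ce^{-c_0/D}$ for $y\in U$.

The stationary variable is the sum of a term bounded by $\|g\|_\infty$ and a centered Gaussian of variance $D/2$ per coordinate. So some fixed ball $\mathcal K$ has $\rho(\mathcal K^c)\le Ce^{-c_0/D}$.

Choose finitely many points in the basin of $f_0$ such that every $y\in\mathcal K$ has one of them, $y'$, with $(1+L)^2|y-y'|^2\le c_0/2$. At some time $T=m\tau$ the flow has carried all these points into $U$. This remains true for $f$ close enough to $f_0$. By (17) and (18), $P_T(y,U)\ge\frac14e^{-c_0/2D}$ on $\mathcal K$. Stationarity now gives

$$\tfrac14e^{-c_0/2D}\rho(\mathcal K\setminus U)\le\mathbb P\big(x(0)\notin U,\,x(T)\in U\big)=\mathbb P\big(x(0)\in U,\,x(T)\notin U\big)\le mCe^{-c_0/D}.$$

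So $\rho(U^c)$ is exponentially small. The flow carries $\bar U$ into any other neighborhood of the attractor in finite time. Stationarity and (17) extend the bound to that neighborhood. ∎

Weak limit points of $\rho$ as $D\to0$ are invariant under the flow. So for a dominant fixed point $\rho$ converges to the point mass, and for a dominant cycle it converges to the time average over one period.

**Lemma 2.** *Let $\mathcal A$ be dominant and let $\rho\to\rho_0$ weakly. Define $\chi_0$ and $\beta_0$ by (3) and (4) for the noiseless flow with initial law $\rho_0$. Then $\hat\chi\to\hat\chi_0$ locally uniformly on $\operatorname{Re}s>0$.*

*Proof.* For each $t$, $\beta(t)\to\beta_0(t)$, because $g'(x(t))\Phi(t)$ is a bounded continuous function of $x(0)$ and of the path $\sqrt DB$. It remains to dominate $\beta$.

The noiseless $\Phi$ is bounded on $\mathcal A$. Given $\epsilon>0$, there is thus $\tau$ with $\|\Phi(\tau)\|<e^{\epsilon\tau}$ on $\mathcal A$. By dominance and (17), the same bound holds for the noisy stationary process outside an event of probability $Ce^{-c/D}$. A union bound over successive intervals gives

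$$\langle\|\Phi(t)\|^2\rangle\le Ce^{2\epsilon t}+C(1+t)e^{2Lt-c/D}.$$

For a sufficiently small $c_1>0$ it follows that

$$\langle\|\Phi(t)\|^2\rangle\le Ce^{2\epsilon t}\qquad\text{for }t\le t_1:=c_1/D. \tag{23}$$

For $t\ge t_1$, (19) gives $\|\beta(t)\|\le C/\sqrt D\le C\sqrt t$. Hence $\|\beta(t)\|\le Ce^{\epsilon t}$ for all $t$. Since $\epsilon$ is arbitrary, dominated convergence and (4) prove the claim. ∎

*Proof of Theorem 3(a).* Let $x_0$ be the fixed point and $A=f'(x_0)$. We show that $\beta\to\beta_0$ in $L^1$. This suffices, because $F$ then converges uniformly on $\operatorname{Re}s\ge0$ to $(s+1)(s-A)^{-1}$, whose inverse is bounded there.

The fixed point is dominant by Lemma 1, and the argument for (23) now works with some $\epsilon<0$. This controls $t\le t_1$. For later times, the Markov property gives $\beta(t_1+t)=\langle\nabla P_tg(x(t_1))\Phi(t_1)\rangle$. Hence

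$$\int_{t_1}^\infty\|\beta\|\,dt\le Ce^{-|\epsilon|c_1/D}\int_0^\infty\|\nabla P_tg\|_{L^2(\rho)}\,dt. \tag{24}$$

We bound the last integral by a Harris argument as in [19].

Fix $\eta>0$ with $3\eta<|\epsilon|c_1$. With $b=\|g\|_\infty+\sqrt N$ we have $\mathbb E_y|x(t)|\le|y|/4+b$ for $t\ge2$. Let $\mathcal K$ be the ball of radius $8b$ around the origin, and put $\delta=\sqrt\eta/(1+L)$.

Choose a finite $\delta$-net of $\mathcal K$ inside the basin. At some time $T\ge1$, the flow has brought all net points within $\delta/2$ of $x_0$. Apply (18) to move to a net point, then (17) on $[0,T]$, and then (18) on the last unit of time. This gives

$$P_{T+1}(y,E)\ge\tfrac14e^{-3\eta/D}P_1(x_0,E)^4\qquad(y\in\mathcal K).$$

Either $E$ or $E^c$ has $P_1(x_0,\cdot)$-measure at least $1/2$. So for $y,z\in\mathcal K$ and every $E$,

$$P_{T+1}(y,E)+P_{T+1}(z,E^c)\ge\alpha:=\tfrac1{64}e^{-3\eta/D}.$$

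A maximal coupling therefore merges two such points with probability at least $\alpha$.

Put $S=|y|+|z|$, $\vartheta=\alpha/8b$, and $d(y,z)=\mathbf 1_{y\ne z}(1+\vartheta S)$. Consider one maximally coupled step of length $T+1$. If $S<8b$, the expectation of $d$ afterwards is at most $1-\alpha+4b\vartheta=1-\alpha/2$. If $S\ge8b$, it is at most $1+\vartheta S/2$. In both cases it is at most $(1-\alpha/4)\,d(y,z)$. Iterating, with $z$ drawn from $\rho$, yields $\operatorname{Var}_\rho(P_tg)\le Ce^{-c\alpha t}$.

By (16), $\operatorname{Var}_\rho(P_tg)=D\int_t^\infty\|\nabla P_ug\|^2_{L^2(\rho)}du$, with the Hilbert-Schmidt matrix norm. Applying Cauchy-Schwarz on unit intervals bounds the integral on the right of (24) by $C/(\alpha\sqrt D)$. By the choice of $\eta$, (24) tends to zero. ∎

### E. Zeros near the harmonics of a limit cycle

Let $\gamma(t)$ be a stable cycle with angular frequency $\Omega$. Put $A(t)=f'(\gamma(t))$ and $v=\dot\gamma$. Let $Z$ be the periodic solution of $\dot Z=-A^{T}Z$ with $Z\cdot v=1$. By Floquet theory,

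$$\Phi(t,t')=v(t)Z(t')^{T}+\Phi_\perp(t,t'),\qquad\tau_\perp:=\int_0^\infty\sup_{t'}\|\Phi_\perp(t'+t,t')\|\,dt<\infty.$$

In Appendices E and F, a bar denotes the average over one period. Fourier coefficients are defined by $v(t)=\sum_lv_le^{il\Omega t}$.

Choose a constant real matrix $A_0$ and an integer $k$ such that $G=(ik\Omega-A_0)^{-1}$ exists. Define

$$E=A-A_0,\qquad a=Ev,\qquad b=E^{T}Z,\qquad\delta=-b_k^*Ga_k,$$

$$\eta=\|E\|_\infty+\|E\|_\infty^2\Big(\frac2\Omega\|v\|_\infty\|Z\|_\infty+\tau_\perp\Big).$$

**Lemma 3.** *Consider a sequence of such data with*

$$\operatorname{Re}\delta\ge c\,\|G\|\,|a_k|\,|b_k|>0,\qquad\delta/\Omega\to0,\qquad\|G\|(\eta+|\delta|)\to0.$$

*Then eventually $\det\hat\chi_0$ has a zero $ik\Omega+\delta(1+o(1))$ in the right half-plane.*

*Proof.* With averages taken over $t'$, put

$$\psi(t)=\overline{E(t'+t)\Phi(t'+t,t')}=\overline{E(t')\Phi(t',t'-t)},\qquad Y(t)=\overline{E(t'+t)\Phi(t'+t,t')E(t')}.$$

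Then $\dot\chi_0=A_0\chi_0+\psi$ and $\dot\psi=\psi A_0+Y$, with $\psi(0)=\bar E$. Taking Laplace transforms gives

$$(s-A_0)\hat\chi_0(s)(s-A_0)=s-A_0+\bar E+\hat Y(s)=s-A_0+H(s)+\frac{a_kb_k^*}{s-ik\Omega}.$$

Here $H$ is the sum of $\bar E$, of $\sum_{l\ne k}a_lb_l^*/(s-il\Omega)$, and of the contribution of $\Phi_\perp$. By Parseval's identity, $\|H(s)\|\le\eta$ when $\operatorname{Re}s>0$ and $|s-ik\Omega|\le\Omega/2$.

Fix $\epsilon\in(0,1)$ and consider the disk $|s-ik\Omega-\delta|\le\epsilon\operatorname{Re}\delta$. It eventually lies in this region. On it, $s-A_0$ is invertible and $(s-A_0+H)^{-1}=G+o(\|G\|)$. By the determinant formula for a rank-one perturbation, the zeros of $\det\hat\chi_0$ in the disk are those of

$$s-ik\Omega+b_k^*(s-A_0+H(s))^{-1}a_k=s-ik\Omega-\delta+o(\operatorname{Re}\delta).$$

By Rouché's theorem there is exactly one. ∎

### F. Generic oscillators: proof of Theorem 3(b)

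Let $\mathcal O$ be the set of drifts with a stable cycle whose continuation is dominant for all $C^1$-close drifts. This set is open. By Lemma 1 it contains all drifts having a stable cycle with dense basin.

For $f\in\mathcal O$, let $n_0(f)\le\infty$ count the zeros of $\det\hat\chi_0$ in $\operatorname{Re}s>0$. This determinant is not identically zero, since $s\hat\chi_0\to1$ as $s\to+\infty$. Lemma 2 and Hurwitz's theorem give $\liminf_{D\to0}n\ge n_0(f)$.

The cycle and its monodromy matrix depend continuously on $f$, and $\Phi$ is bounded on the cycle locally uniformly in $f$. So $\hat\chi_0$ depends continuously on $f$, locally uniformly in $\operatorname{Re}s>0$. Any finite set of its zeros therefore persists under small perturbations, and $\mathcal O_p=\{n_0\ge p\}$ is open.

For density, we construct for any $f\in\mathcal O$ a sequence $f^{(k)}\to f$ with a right half-plane zero at $ik\Omega+o(1)$. For large $k$ this zero is distinct from any given finite set of persisting zeros. Induction on $p$ then shows that every $\mathcal O_p$ is dense.

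*The perturbation.* Fix a unit vector $e$, and let $w(t)$ be its projection orthogonal to $v(t)$. A closed orbit does not lie on a line, so

$$\sigma:=e\cdot\bar w=\overline{|w|^2}>0.$$

Put $\epsilon_k=(|v_k|+|Z_k|)^{1/2}+2^{-k}$. Since $v$ and $Z$ are smooth, $\epsilon_k$ decays faster than any power of $k$. Define

$$Q(t)=2\epsilon_k\big[eZ^{T}\cos k\Omega t-vw^{T}\sin k\Omega t\big],\qquad\xi(t)=\frac{2\epsilon_k}{k\Omega}\,e\sin k\Omega t.$$

Then $Qv=\dot\xi$. On a tubular neighborhood of the cycle, let $\gamma(\tau(x))$ be the point nearest to $x$. Let $\zeta$ be a smooth cutoff supported in this neighborhood and equal to one near the cycle. Set

$$\Psi(x)=x+\zeta(x)\big[\xi(\tau)+Q(\tau)(x-\gamma(\tau))\big],\qquad\tau=\tau(x).$$

Because $Qv=\dot\xi$, we have $\nabla\Psi(\gamma(t))=1+Q(t)$. The $C^m$ norm of $\Psi-\mathrm{id}$ is $O(k^m\epsilon_k)$ for every $m$. So for large $k$, $\Psi$ is a diffeomorphism, and

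$$f^{(k)}:=(\nabla\Psi\,f)\circ\Psi^{-1}\to f\quad\text{in }\mathcal F.$$

*The new zero.* The cycle $\Psi\circ\gamma$ has the same frequency. Its fundamental matrix is $(1+Q(t))\Phi(t,t')(1+Q(t'))^{-1}$. Its velocity and phase response are

$$v'=v+2\epsilon_k\,e\cos k\Omega t,$$

$$Z'=(1+Q^{T})^{-1}Z=Z-2\epsilon_k\big[(e\cdot Z)Z\cos k\Omega t-w\sin k\Omega t\big]+O(\epsilon_k^2).$$

We have $|v_k|+|Z_k|\le\epsilon_k^2$. With the real vector $z=\overline{(e\cdot Z)Z}$, the Riemann-Lebesgue lemma gives

$$v'_k=\epsilon_k\,(e+o(1)),\qquad Z'_k=-\epsilon_k\,(z+i\bar w+o(1)).$$

Apply Lemma 3 to $f^{(k)}$ with $A_0=0$. Then $a=\dot v'$, $b=-\dot Z'$ and $G=1/(ik\Omega)$, so

$$\delta=-ik\Omega\,(Z'_k)^*v'_k=k\Omega\epsilon_k^2\,\big(\sigma+i\,z\cdot e+o(1)\big).$$

Moreover, $\|G\||a_k||b_k|=O(k\epsilon_k^2)$, the quantity $\eta$ stays bounded, and $\|G\|\to0$. Lemma 3 gives the required zero.

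On the residual set $\bigcap_p\mathcal O_p$ we obtain $n\to\infty$. The index is finite, and it is constant on every interval of regular values of $D$. Singular values must therefore accumulate at $D=0$. ∎

### G. The two circuits: proof of Theorem 4

*Mutual inhibition.* Put $\psi=-q\phi$. Fixed points satisfy $x_1=\psi(x_2)$ and $x_2=\psi(x_1)$, so both coordinates are negative. We have $\phi(x)\le2e^{2x}$, $\phi'(x)\le\min(1,4e^{2x})$ and $\phi(-1)>1/5$. On $[-1,0]$ this gives

$$\psi\le-q/5,\qquad|\psi\circ\psi|\le2qe^{-2q/5},\qquad|(\psi\circ\psi)'|\le4q^2e^{-2q/5}.$$

For large $q$ there is thus exactly one fixed point with $x_1\in[-1,0]$. Write $d_i=\phi'(x_i)$ there. Both $1-d_1$ and $d_2$ are exponentially small in $q$. The Jacobian $A_+$ has eigenvalues $-1\pm q\sqrt{d_1d_2}$ and is stable. Exchanging the neurons gives a second stable point, with Jacobian $A_-$.

At every other fixed point, $x_1,x_2<-1$. Since $\phi'=\phi(2-\phi)$, we get $q\phi'(x_2)=|x_1|(2-\phi(x_2))>1$, and likewise $q\phi'(x_1)>1$. These points are hyperbolic saddles, and hence finite in number.

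Forward orbits are bounded. Since $\operatorname{div}f=-2$, there are no periodic orbits and no cycles of connections. By the Poincaré-Bendixson theorem, every orbit converges to a fixed point. The stable manifolds of the saddles have measure zero, so the two stable points together have a dense basin.

By Lemma 1 and the exchange symmetry, $\rho$ converges to the equal mixture of the two stable points. So $\hat\chi_0$ is given by (12). Its determinant has a simple zero at $q(d_1+d_2)/2-1=q/2-1+o(1)$. By Lemma 2, $\det\hat\chi$ has a unique nearby zero for small $D$. By conjugation symmetry this zero is real. This proves (a).

*The oscillator: global dynamics.* The function $V=\sum_i\ln\cosh x_i$ satisfies

$$\dot V=-x\cdot\tanh x+(1+\mu)|\tanh x|^2.$$

For $\mu<0$ the origin is stable and globally attracting, so Theorem 3(a) applies. For small $\mu>0$, $\dot V<0$ outside a neighborhood of the origin that shrinks with $\mu$. In terms of $z=x_1+ix_2$,

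$$\dot z=(\mu+i\Omega_0)z-\tfrac14(1+\mu+i\Omega_0)\big(|z|^2z+\tfrac13\bar z^3\big)+O(|z|^5).$$

The term $\bar z^3$ is nonresonant, and the coefficient of $|z|^2z$ has negative real part. The Hopf bifurcation theorem [20, Chapter 3] gives a stable cycle that attracts all nonzero points of a fixed neighborhood of the origin. By the bound on $\dot V$, it attracts every nonzero point. Lemmas 1 and 2 thus apply, and it remains to find the zero (11) of $\det\hat\chi_0$.

Let $r=2\sqrt\mu$, $\theta=\Omega t$, $e_r=(\cos\theta,\sin\theta)^{T}$ and $e_\theta=\partial_\theta e_r$. The same theorem gives

$$\gamma=re_r+o(r),\qquad v=r\Omega_0e_\theta+o(r),\qquad\Omega=\Omega_0(1-r^2/4)+o(r^2).$$

*Phase response.* Take $A_0=\Omega_0\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ and $J_0=1+A_0$. Then

$$E=r^2\Big[\tfrac14-J_0\operatorname{diag}(\cos^2\theta,\sin^2\theta)\Big]+o(r^2). \tag{25}$$

In the rotating frame $(e_r,e_\theta)$, the variational equation has coefficients of order $r^2$. In this frame the diagonal matrix in (25) averages to $\operatorname{diag}(3/4,1/4)$, and the rotation contributes $(1-\Omega/\Omega_0)A_0$. The monodromy matrix is therefore

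$$1-\frac{\pi r^2}{\Omega_0}\begin{pmatrix}1&0\\ \Omega_0&0\end{pmatrix}+o(r^2).$$

The displayed matrix has simple eigenvalues and left null vector $(-\Omega_0,1)$. So the eigenprojections of the monodromy converge, $\tau_\perp=O(r^{-2})$, and

$$Z=\frac{e_\theta-\Omega_0e_r}{r\Omega_0}+o(1/r).$$

It follows that $\eta=O(r^2)$.

*Third harmonic.* Let $u=(1,-i)^{T}$, let $\bar u$ be its complex conjugate, and let $\sigma_3=\operatorname{diag}(1,-1)$. Then $A_0u=i\Omega_0u$ and $\sigma_3u=\bar u$. To leading order,

$$E_2=-\frac{r^2}4J_0\sigma_3,\qquad v_1=\frac{ir\Omega_0}2\,u,\qquad Z_1=\frac{i(1+i\Omega_0)}{2r\Omega_0}\,u.$$

Only these coefficients contribute to the third harmonics of $a=Ev$ and $b=E^{T}Z$. Again to leading order,

$$a_3=-\frac{ir^3\Omega_0}8(1-i\Omega_0)\,\bar u,\qquad b_3=-\frac{ir}{8\Omega_0}(1+\Omega_0^2)\,\bar u,\qquad G\bar u=\frac{\bar u}{4i\Omega_0}.$$

Since $|u|^2=2$,

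$$\delta=-b_3^*Ga_3=\frac{r^4}{128}(1+\Omega_0^2)\Big(1+\frac i{\Omega_0}\Big)+o(r^4).$$

Here $\|G\|=O(1)$ and $|a_3||b_3|=O(r^4)$, so Lemma 3 applies. With $r^4=16\mu^2$ it gives (11). Lemma 2 and Hurwitz's theorem transfer this zero and its conjugate to small $D$. ∎

### H. The obstruction to the flow: proof of Theorem 5

(a) By lower semicontinuity, $n>0$ for small $\lambda>0$. By Theorem 2(b), the state at $\lambda=1$ is regular with $n=0$. The index is locally constant at regular states, so some $\lambda_c\in(0,1)$ is singular. Theorem 1(b) then applies, and $\hat\chi^{-1}$ has a pole on the imaginary axis.

(b) If the state is singular, $K_0\hat\chi$ has the eigenvalue zero at some frequency. Otherwise, regard the frequency axis as a circle by adding the point at infinity.

The winding number of $\det[K_\lambda(\omega)(i\omega+\Lambda)^{-1}]$ does not depend on $\lambda$. It is zero at $\lambda=1$, because $A$ and $-\Lambda$ are stable. By the argument principle, $\det F(i\omega)$ winds $-n$ times. So the determinant of $K_0\hat\chi=K_0(i\omega+\Lambda)^{-1}F$ also winds $-n\ne0$ times.

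The homotopy $(1-\tau)+\tau K_0\hat\chi$ must therefore be singular for some $\tau\in(0,1)$ and some $\omega$. This frequency is finite, since $z_0>0$. There $K_0\hat\chi$ has the eigenvalue $-(1-\tau)/\tau$. ∎

### I. Weakly coupled units: proof of Theorem 6

We use the norm $|x|_1=\sum_i|x^i|$ and its operator norm. All constants are independent of $M$ and $J$.

Eberle's theorem for product spaces [16, Theorem 7] states the following. If the units satisfy the hypotheses of (15), and the coupling has a sufficiently small Lipschitz constant for $|\cdot|_1$, then (15) holds in this norm with constants independent of $M$. In (14) that Lipschitz constant is at most $\kappa\|\phi'\|_\infty$. So for small $\kappa$, the function $\beta^J:=\dot\chi^J+\chi^J$ of the coupled system satisfies

$$\|\beta^J(t)\|\le Ce^{-ct}. \tag{26}$$

We have $\max_i\langle|\phi(x^i)|\rangle\le C$. For $\phi=\mathrm{id}$ this follows from variation of constants, which gives $m\le\|g\|_\infty+\kappa m+\sqrt{ND}$ for $m=\max_i\langle|x^i|\rangle$. The coupling term of each unit therefore has mean size at most $C\kappa$.

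Let $P_t$ and $\rho$ belong to the single unit, and let $\rho^i$ be the stationary marginal of $x^i$. Itô's formula for $P_{t-u}\varphi(x^i(u))$ and (15) give

$$\Big|\int(\varphi-P_t\varphi)\,d\rho^i\Big|\le C\kappa\|\nabla\varphi\|_\infty.$$

Letting $t\to\infty$ shows that $\rho^i$ and $\rho$ have Wasserstein distance at most $C\kappa$. Couple $x^i$ to a stationary single unit with optimally coupled initial points and the same noise. By Gronwall's inequality, their expected maximal distance up to time $t$ is at most $C\kappa e^{Ct}$.

The Jacobian of the coupled drift is $\operatorname{diag}(f'(x^i))+O(\kappa)$, and $g''$ is bounded. Another application of Gronwall's inequality gives

$$\|\beta^J(t)-1_M\otimes\beta(t)\|\le C\kappa e^{Ct}.$$

Together with (26), this difference tends to zero in $L^1(dt)$ as $\kappa\to0$. Hence $F^J=(s+1)\hat\chi^J$ converges to $1_M\otimes F$, uniformly on $\operatorname{Re}s\ge0$ and uniformly in $M$.

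Surround the $n_1$ zeros of $\det F$ by disjoint circles of radius less than $\epsilon$ in the right half-plane. On them $F^{-1}$ is bounded. For small $\kappa$, the straight line from $1_M\otimes F$ to $F^J$ consists of invertible matrices on these circles. By the argument principle, they enclose $Mn_1$ zeros of $\det F^J$.

In the translation-invariant case, $F^J$ decomposes into one block for each wave vector. Applying $F^J-1_M\otimes F$ to a plane wave shows that each block differs from $F$ by at most the same norm. The same argument then gives $n_1$ zeros for each block. ∎
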